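# A Short Proof and a Correction for the Synthetic Regression Portfolio

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The main theorem of Li, Huang, Yang, and Zhang (2021) asserts that the mean return of their synthetic regression portfolio approaches the optimum at rate $\lambda s^{1/2}$, where $\lambda$ is the Lasso penalty and $s$ is the sparsity of the optimal portfolio. We show that the theorem is false as printed: in a model satisfying all its assumptions, the mean return diverges. The fault lies in the synthetic responses. We then give a short proof of the asserted rate, over the full sparsity range, for any responses meeting a weaker accuracy requirement than the original proof uses. The proof consists of one deterministic lemma and one Chernoff bound. It needs no cone argument and no comparison between sample and population covariance matrices. The same lemma provides leave-one-out responses that meet the requirement. The companion theorem on risk is also recovered.

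**KEYWORDS** Lasso; Leave-one-out; Portfolio allocation; Sharpe ratio

## 1. Introduction

The mean-variance portfolio of Markowitz (1952) is hard to estimate when the number of assets $p$ is large relative to the sample size $n$. Regression offers a way to exploit sparsity in this problem. Britten-Jones (1999) obtained the direction of the optimal portfolio by regressing a constant on the returns. Ao, Li, and Zheng (2019) identified the constant that gives a prescribed risk, a function of the squared maximum Sharpe ratio $\theta$, and applied the Lasso. Uematsu and Tanaka (2026) used the Lasso with a constant response to screen assets.

Li, Huang, Yang, and Zhang (2021), hereafter LHYZ, treated the case $p/n\to\infty$ with responses built from leave-one-out plug-in estimators $\theta_i$ of $\theta$. Their Theorem 1 states the rate $\lambda s^{1/2}$ for the mean return, and their Theorem 2 states it for the variance. Their proof, the only one we know, invokes the rate of Fan, Weng, and Zhou (2021) for $\theta_i$. That rate belongs to a different, penalized and de-biased estimator. Unpenalized plug-in estimators have a familiar bias of order $p/n$; see Kan and Zhou (2007), El Karoui (2010), and, for bias correction when $p>n$, Hong, Li, and Pan (2026). We show that this bias makes both printed theorems false. What we prove is therefore a corrected statement, with the same regression, rate and sparsity range, but different responses.

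Apart from the responses, the argument of LHYZ runs through a bound on the whole error vector. It compares the sample and population quadratic forms, confines the error to a cone, applies a restricted eigenvalue condition, and finishes by the Cauchy–Schwarz inequality. All of this can be omitted. The mean return is a single linear functional, and the first-order condition of the Lasso in the direction of the optimal portfolio controls it directly.

Testing an estimating equation against its target in this way is not our idea. The closest precedent we know is Cai and Liu (2011), who used it for a Dantzig-type estimator in discriminant analysis. That estimator was applied to portfolios by Chen, Xu, and Wu (2016). We combine the device with the elementary "slow rate" inequality for the Lasso (Bühlmann and van de Geer 2011, chap. 6), in a form that allows the responses to depend arbitrarily on the data. The resulting lemma yields the rate, the corrected responses and the counterexample.

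Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B. The main result, Theorem 1, uses only Lemmas 1 and 2.

## 2. Estimation of the Optimal Portfolio Allocation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y\in\mathbb R^p$ holds the returns and $X\in\mathbb R^q$ the factors. As in LHYZ, $q$ is fixed, $p/n\to\infty$, and
$$
Y=AX+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad \operatorname{cov}(\epsilon\mid X)=\Sigma_0\ \text{ diagonal}. \tag{1}
$$
Let $\mathcal X$ and $\mathcal Y$ be the matrices with rows $X_i^T$ and $Y_i^T$, and let $\bar X$ and $\bar Y$ be the sample means. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^Tv/n$ and its norm $\|\cdot\|_n$. The vector of ones is $\mathbf 1$.

### 2.1. The Optimal Portfolio

Let $\mu=EY\ne0$, let $\Sigma=\operatorname{cov}(Y)$ be positive definite, and write $\|v\|_\Sigma^2=v^T\Sigma v$ and $\theta=\mu^T\Sigma^{-1}\mu$. Among portfolios of variance at most a given $\sigma^2>0$, the largest mean return is $\sigma\theta^{1/2}$. It is attained at $w^*=\sigma\theta^{-1/2}\Sigma^{-1}\mu$.

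Put $f(t)=\sigma(1+t)t^{-1/2}$ and
$$
\beta=\frac{\Sigma^{-1}\mu}{1+\theta},\qquad \kappa=\frac{\theta}{1+\theta},\qquad c=f(\theta)=\frac{\sigma}{\sqrt{\kappa(1-\kappa)}}\ge2\sigma .
$$
Since $E(YY^T)=\Sigma+\mu\mu^T$, we have
$$
E(YY^T)\beta=\mu,\qquad E(Y^T\beta)^2=\mu^T\beta=\kappa<1,\qquad w^*=c\beta,\qquad c\kappa=\sigma\theta^{1/2}. \tag{2}
$$

### 2.2. The Synthetic Regression

Given responses $z=(z_1,\dots,z_n)^T$ intended to approximate $c$, let $\hat w$ be any minimizer of
$$
\tfrac12\|z-\mathcal Yw\|_n^2+\lambda\|w\|_1. \tag{3}
$$

#### 2.2.1. The Original Responses

Let $\hat A=\mathcal Y^T\mathcal X(\mathcal X^T\mathcal X)^{-1}$, and let $\hat\Sigma_x$ be the sample covariance matrix of the factors. Let $\hat\Sigma_0$ be the diagonal part of $(n-q)^{-1}\sum_k(Y_k-\hat AX_k)(Y_k-\hat AX_k)^T$, and set $\hat\Sigma=\hat A\hat\Sigma_x\hat A^T+\hat\Sigma_0$. A superscript $\setminus i$ marks a quantity computed without observation $i$. LHYZ use
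$$
z_i=f(\theta_i),\qquad \theta_i=(\bar Y^{\setminus i})^T(\hat\Sigma^{\setminus i})^{-1}\bar Y^{\setminus i}. \tag{4}
$$

#### 2.2.2. The Corrected Responses

We keep $f$ and the leave-one-out scheme, and estimate $\theta$ through $\kappa=\mu^T\beta$. Let $\hat b^{\setminus i}$ minimize
$$
\frac1{2(n-1)}\sum_{k\ne i}(1-Y_k^Tb)^2+\frac\lambda\sigma\|b\|_1,
$$
and set
$$
z_i=f\Big(\frac{\kappa_i}{1-\kappa_i}\Big)=\frac{\sigma}{\sqrt{\kappa_i(1-\kappa_i)}},\qquad \kappa_i=(\bar Y^{\setminus i})^T\hat b^{\setminus i}. \tag{5}
$$
If $\kappa_i\notin(0,1)$, set $z_i=2\sigma$.

## 3. Asymptotic Properties

Let $S$ be the support of $w^*$, and put $s=|S|$ and $r=\sqrt{\log p/n}$. As in LHYZ, the penalty always satisfies
$$
\lambda\asymp(s\log p/n)\vee r. \tag{6}
$$
The constants below do not depend on $n$.

**Assumption 1.** $Y\sim N(\mu,\Sigma)$, with $\theta\le L$, $\max_j|\mu_j|\le L$ and $\max_j\Sigma_{jj}\le M$. We write $B=(L^2+M)^{1/2}$.

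**Assumption 2.** There are $\alpha\ge1$ and $\phi_0>0$ such that $\|v\|_\Sigma\ge\phi_0\|v_S\|_2$ whenever $\|v_{S^c}\|_1\le\alpha\|v_S\|_1$.

**Assumption 3.** $p^{-1}A^TA$ converges to a positive semidefinite matrix.

**Assumption 4.** $s^{3/2}\log p/n\to0$.

**Assumption 5.** For all large $n$, $\theta\ge l$ for a constant $l>0$, and $\lambda\ge40Bcr$.

Assumptions 1–4 are those of LHYZ. Assumption 5 makes explicit two conventions of their proof, which places $\theta$ in an interval $[l,L]$ before their (A6) and takes the constant in (6) large in their (A14)–(A17). Since $c$ is bounded for $\theta\in[l,L]$, our condition on $\lambda$ only specifies how large that constant should be. Assumption 3 is listed so that it can be checked in the counterexample. Assumption 4 and (6) imply $r\to0$ and $\lambda s^{1/2}\to0$.

**Theorem 1.** *Suppose Assumptions 1, 2, 4 and 5 hold. Let $z$ be any random vector, possibly depending on the whole sample, such that*
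$$
D:=\|z-c\mathbf 1\|_n=O_p(\lambda s^{1/2}). \tag{7}
$$
*Then, with probability tending to one,*
$$
|\hat w^T\mu-\sigma\theta^{1/2}|\le\lambda s^{1/2}/\phi_0+2D .
$$
*In particular, $|\hat w^T\mu-\sigma\theta^{1/2}|=O_p(\lambda s^{1/2})$.*

This is the conclusion of Theorem 1 of LHYZ. Their proof uses the responses through the claim $\max_i|z_i-c|=O_p\{(s\log p/n)\vee n^{-1/2}\}$. Condition (7) is weaker, since it concerns the root mean square error and allows an extra factor of at least $s^{1/2}$.

**Theorem 2.** *In the setting of Theorem 1, $|\hat w^T\Sigma\hat w-\sigma^2|=O_p(\lambda s^{1/2})$.*

Thus the risk converges at the asserted rate as well. The next result shows that (7) can be achieved without further assumptions.

**Theorem 3.** *Under Assumptions 1, 2, 4 and 5, the responses (5) satisfy $\max_i|z_i-c|=O_p(\lambda s^{1/2})$. Hence the conclusions of Theorems 1 and 2 hold for the portfolio defined by (3) and (5).*

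The original responses cannot be retained.

**Theorem 4.** *There is a sequence of models (1) with $p/n\to\infty$ and $\theta=1/2$ such that, for every $\lambda$ satisfying (6), Assumptions 1–5 hold and the portfolio defined by (3) and (4) satisfies*
$$
\hat w^T\mu=\frac\sigma3\sqrt{\frac p{2n}}\,\{1+o_p(1)\}.
$$
*Both its mean return and its variance tend to infinity in probability.*

Theorem 4 refutes the printed Theorems 1 and 2 of LHYZ, whatever constant is chosen in (6). It makes no claim about their numerical results, which use cross-validation and moderate $p/n$.

For the mean return, the lower bound on $\theta$ can also be removed by rescaling after the regression.

**Proposition 1.** *Let $\hat b$ minimize $\frac12\|\mathbf 1-\mathcal Yb\|_n^2+Cr\|b\|_1$ for a constant $C\ge40B$, and let $\hat\kappa=\bar Y^T\hat b$. Put $\tilde w=\sigma\hat b/\sqrt{\hat\kappa(1-\hat\kappa)}$ if $0<\hat\kappa<1$, and $\tilde w=0$ otherwise. Under Assumptions 1, 2 and 4 alone,*
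$$
|\tilde w^T\mu-\sigma\theta^{1/2}|=O_p(rs^{1/2}).
$$

## 4. Conclusion

The main theorem of LHYZ fails for the responses they define, and holds at the stated rate for the responses (5). Its proof needs only two consequences of optimality: a comparison of objective values and one directional derivative. Sparsity and the restricted eigenvalue assumption serve only to bound $\|\beta\|_1$.

## Appendix A: Proofs of the Theorems

We use the notation $y,\tau,\hat b,\Delta,\eta,d$ of Lemma 1 in Appendix B. Since $\beta$ is supported on $S$, Assumption 2 gives
$$
\|\beta\|_1\le s^{1/2}\|\beta\|_2\le\frac{s^{1/2}\|\beta\|_\Sigma}{\phi_0}=\frac{\sqrt{s\kappa(1-\kappa)}}{\phi_0}\le\frac{s^{1/2}}{2\phi_0}. \tag{A1}
$$

**Proof of Theorem 1.** The vector $\hat b=\hat w/c$ is a minimizer in Lemma 1 for $y=z/c$ and $\tau=\lambda/c\ge40Br$. By Lemma 2, $\tau\ge4\Delta$ with probability tending to one. Also $\eta=\lambda\|\beta\|_1/c\to0$ and $d=D/c=o_p(1)$. Hence (2), (B2) and (A1) give, with probability tending to one,
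$$
|\hat w^T\mu-\sigma\theta^{1/2}|=c|\mu^T\hat b-\kappa|\le2\lambda\|\beta\|_1+2D\le\lambda s^{1/2}/\phi_0+2D.\qquad\square
$$

**Proof of Theorem 2.** Keep the preceding notation, and put $\delta=\hat b-\beta$ and $\rho=\lambda s^{1/2}\to0$. Both $\eta$ and $d$ are $O_p(\rho)$. By (B1), with probability tending to one,
$$
\|\mathcal Y\delta\|_n\le d+(d^2+3\eta)^{1/2}=O_p(\rho^{1/2}),\qquad \tau\|\delta\|_1\le d^2+4\eta=O_p(\rho).
$$
Since $r=O(\tau)$, Lemma 3 yields $\|\delta\|_\Sigma^2=O_p(\rho)$. Expanding $\hat w=w^*+c\delta$ and using $\Sigma w^*=\sigma\theta^{-1/2}\mu$, we obtain
$$
\hat w^T\Sigma\hat w-\sigma^2=2\sigma\theta^{-1/2}(\hat w^T\mu-\sigma\theta^{1/2})+c^2\|\delta\|_\Sigma^2 .
$$
Both terms are $O_p(\rho)$, by Theorem 1 and the boundedness of $\theta^{-1}$ and $c$. $\square$

**Proof of Theorem 3.** Apply Lemma 1 to each leave-one-out sample, with $y=\mathbf 1$ and
$$
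\tau=\lambda/\sigma\ge80Br\ge40B\sqrt{\log p/(n-1)}.
$$
Here $d=0$ and $\eta=O(\lambda s^{1/2})\to0$. By Lemma 2, for large $n$, the inequality $\tau\ge4\Delta^{\setminus i}$ holds for all $i$ with probability at least $1-4np^{-2}\to1$. On this event, (B1) and (B2) give
$$
|\kappa_i-\kappa|\le|\mu^T\hat b^{\setminus i}-\kappa|+\Delta^{\setminus i}\|\hat b^{\setminus i}\|_1\le2\eta+\tfrac34\eta\le3\eta \tag{A2}
$$
for every $i$. Since $\theta\in[l,L]$, for large $n$ the numbers $\kappa$ and $\kappa_i$ lie in a fixed compact subinterval of $(0,1)$. The function $x\mapsto\sigma/\sqrt{x(1-x)}$ is Lipschitz there, so $\max_i|z_i-c|=O(\eta)$ on the same event. $\square$

**Proof of Theorem 4.** Take $s=\lceil n^{3/5}\rceil$, $p=s^2$ and $S=\{1,\dots,s\}$. Let $a_1$ be $s^{-1/2}$ times the indicator vector of $S$, and let $a_2$ be the indicator vector of $S^c$. In (1), take
$$
A=(a_1,a_2),\qquad X\sim N\big((1,0)^T,I_2\big),\qquad \epsilon\sim N(0,I_p)\ \text{ independent of }X.
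$$
Then $\mu=a_1$, $\Sigma=I_p+a_1a_1^T+a_2a_2^T$ and $\Sigma a_1=2a_1$. Thus $\theta=1/2$, $\kappa=1/3$, and $\beta=a_1/3$ has support $S$.

Assumption 1 holds with $L=1$ and $M=2$, and Assumption 2 with $\phi_0=1$. Assumption 3 holds with limit $\operatorname{diag}(0,1)$. Assumption 4 holds because $s^{3/2}\log p/n\asymp n^{-1/10}\log n$. Finally, $sr\to\infty$, so $\lambda\asymp s\log p/n$ and $\lambda/r\to\infty$, which gives Assumption 5.

Put $c_n=\sigma\sqrt{p/(2n)}\asymp n^{1/10}$. Lemma 4, with $\theta_x=1$, shows that the responses (4) satisfy $\max_i|z_i/c_n-1|=o_p(1)$. Apply Lemma 1 with $y=z/c_n$, $\tau=\lambda/c_n$ and $\hat b=\hat w/c_n$. Then
$$
d=o_p(1),\qquad \tau\asymp\frac{\log p}{\sqrt n}=r\sqrt{\log p},\qquad \eta=\frac{\tau s^{1/2}}3\asymp n^{-1/5}\log n\to0 .
$$
By Lemma 2, $\tau\ge4\Delta$ with probability tending to one. Hence (B2) gives $\hat w^T\mu/c_n\to1/3$ in probability. The variance diverges because $\hat w^T\Sigma\hat w\ge(\hat w^T\mu)^2/\theta$. $\square$

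**Proof of Proposition 1.** Take $y=\mathbf 1$ and $\tau=Cr$, and put $\nu=\tau s^{1/2}/\phi_0\to0$. By (A1), $\eta\le\nu\sqrt\kappa$. Work on the event $\tau\ge4\Delta$, whose probability tends to one. As in (A2), both $\hat\kappa$ and $\mu^T\hat b$ are within $3\nu\sqrt\kappa$ of $\kappa$. Since $1-\kappa\ge1/(1+L)$, we also have $1-\hat\kappa=(1-\kappa)\{1+O(\nu)\}$ and $\theta\le(1+L)\kappa$.

If $\sqrt\kappa\ge6\nu$, the relative errors of $\hat\kappa$ and $\mu^T\hat b$ are at most $3\nu/\sqrt\kappa\le1/2$. Therefore
$$
\tilde w^T\mu=\sigma\theta^{1/2}\{1+O(\nu/\sqrt\kappa)\}=\sigma\theta^{1/2}+O(\nu).
$$

If $\sqrt\kappa<6\nu$, then $\theta$ and $\hat\kappa$ are $O(\nu^2)$. Comparing the objective at $\hat b$ and at $0$ gives $\tau\|\hat b\|_1\le\hat\kappa$, so $|\mu^T\hat b|\le5\hat\kappa/4$. Thus $\tilde w^T\mu$ and $\sigma\theta^{1/2}$ are both $O(\nu)$. $\square$

## Appendix B: Lemmas and Their Proofs

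Put $G=\mathcal Y^T\mathcal Y/n$. By (2), both $\bar Y$ and $G\beta$ have expectation $\mu$. Define
$$
\Delta=\|\bar Y-\mu\|_\infty\vee\|G\beta-\mu\|_\infty .
$$

**Lemma 1.** *Let $y\in\mathbb R^n$ and $\tau>0$, and let $\hat b$ minimize $\frac12\|y-\mathcal Yb\|_n^2+\tau\|b\|_1$. Put $h=y-\mathbf 1$, $d=\|h\|_n$ and $\eta=\tau\|\beta\|_1$. If $\tau\ge4\Delta$ and $\eta,d\le1$, then*
$$
\|h-\mathcal Y(\hat b-\beta)\|_n^2+\tau\|\hat b\|_1\le d^2+3\eta, \tag{B1}
$$
$$
|\mu^T\hat b-\kappa|\le2(\eta+d). \tag{B2}
$$

*Proof.* Write $e=\mathbf 1-\mathcal Y\beta$ and $\delta=\hat b-\beta$. Comparing the objective at $\hat b$ and at $\beta$ gives
$$
\|e+h-\mathcal Y\delta\|_n^2+2\tau\|\hat b\|_1\le\|e+h\|_n^2+2\eta .
$$
On expansion, $\|e\|_n^2$ and $2\langle e,h\rangle_n$ cancel. The remaining term involving $e$ satisfies
$$
2\langle e,\mathcal Y\delta\rangle_n=2(\bar Y-G\beta)^T\delta\le4\Delta\|\delta\|_1\le\tau\|\hat b\|_1+\eta .
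$$
This proves (B1).

Replacing $\hat b$ by $\hat b+t\beta$ increases the penalty by at most $|t|\eta$. Letting $t\to0$ from both sides, optimality gives $|\langle\mathcal Y\hat b-y,\mathcal Y\beta\rangle_n|\le\eta$. Now use the identity
$$
\mu^T\hat b-\kappa=\langle\mathcal Y\hat b-y,\mathcal Y\beta\rangle_n+(\bar Y-\mu)^T\beta-(G\beta-\mu)^T\hat b+\langle h,\mathcal Y\beta\rangle_n .
$$
In absolute value, the first three terms are at most $\eta$, $\eta/4$ and, by (B1), $(d^2+3\eta)/4$. The last is at most $d\sqrt5/2$, because
$$
\|\mathcal Y\beta\|_n^2=\kappa+(G\beta-\mu)^T\beta\le1+\eta/4\le5/4.
$$
Adding the four bounds proves (B2). $\square$

**Lemma 2.** *Under Assumption 1, if $r\le1/2$, then $P(\Delta>10Br)\le4p^{-2}$.*

*Proof.* This is the usual Bernstein argument. Let $U$ be normal with mean $a$ and variance $v\ge0$, where $a^2+v\le1$. The Taylor coefficients of $E\cosh(tU)=\cosh(ta)e^{vt^2/2}$ are at most those of $e^{t^2/2}$. Hence
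$$
E\cosh(tU)\le e^{t^2/2},\qquad EU^{2k}\le\frac{(2k)!}{2^kk!}\le2^kk!. \tag{B3}
$$
Each of the $2p$ coordinates defining $\Delta/B$ is an average of $n$ independent copies of $\xi-E\xi$. Here $\xi=UV$, with $U$ a coordinate of $Y/B$ and $V$ equal to $1$ or $Y^T\beta$. By (2), the bounds (B3) apply to both $U$ and $V$, so $E|\xi|^k\le2^kk!$ by the Cauchy–Schwarz inequality. For $|t|\le1/4$,
$$
Ee^{t\xi}\le1+tE\xi+\sum_{k\ge2}(2|t|)^k\le\exp(tE\xi+8t^2).
$$
Markov's inequality with $t=\pm r/2$ shows that such an average exceeds $10r$ in absolute value with probability at most $2e^{-5nr^2+2nr^2}=2p^{-3}$. Sum over the $2p$ coordinates. $\square$

The next lemma is needed only for the risk. It is an inequality of the type proved by Raskutti, Wainwright, and Yu (2010). Our proof follows the first-moment method of Plan and Vershynin (2014, Lemma 2.1), and includes the required case of the contraction principle of Ledoux and Talagrand (1991).

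**Lemma 3.** *Under Assumption 1, there is a random variable $R=O_p(r)$ such that*
$$
\sqrt{2/\pi}\,\|v\|_\Sigma\le\|\mathcal Yv\|_n+R\|v\|_1\qquad\text{for all }v\in\mathbb R^p.
$$

*Proof.* Set
$$
R=\sup_{\|v\|_1\le1}\Big\{E|Y^Tv|-\frac1n\sum_i|Y_i^Tv|\Big\}\ge0 .
$$
Shifting a symmetric variable cannot decrease its absolute first moment, so $E|Y^Tv|\ge\sqrt{2/\pi}\|v\|_\Sigma$. Also $n^{-1}\sum_i|Y_i^Tv|\le\|\mathcal Yv\|_n$. The stated inequality follows by homogeneity, and it remains to bound $ER$.

Let $\zeta_i$ be independent uniform signs, independent of the data. Introducing an independent copy of the sample and symmetrizing gives
$$
ER\le2E\sup_{\|v\|_1\le1}\frac1n\sum_i\zeta_i|Y_i^Tv| .
$$
For bounded functions $F,H$ on any set,
$$
\begin{aligned}
\sup(F+|H|)+\sup(F-|H|)&\le\sup_{v,v'}\{F(v)+F(v')+|H(v)-H(v')|\}\\
&=\sup(F+H)+\sup(F-H).
\end{aligned}
$$
Applying this to one sign at a time removes the absolute values. Thus $ER\le2E\|W\|_\infty$, where $W=n^{-1}\sum_i\zeta_iY_i$. By (B3), $Ee^{tW_j}\le e^{B^2t^2/(2n)}$ for all real $t$. Jensen's inequality then gives
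$$
E\|W\|_\infty\le\frac{\log(2p)}t+\frac{B^2t}{2n}\qquad(t>0).
$$
Taking $t=nr$ yields $ER=O(r)$. $\square$

The last lemma is needed only for the counterexample. It shows that the estimators in (4) diverge whatever the loadings or the sparsity.

**Lemma 4.** *In (1), let $X\sim N(\mu_x,\Sigma_x)$ have a fixed nondegenerate law, and let $\epsilon\sim N(0,\Sigma_0)$ be independent of $X$, with $\Sigma_0$ positive definite. Put $\theta_x=\mu_x^T\Sigma_x^{-1}\mu_x$. If $p/n\to\infty$ and $\log p/n\to0$, then, uniformly in $i$,*
$$
\theta_i=\frac{p}{n(1+\theta_x)}\{1+o_p(1)\}.
$$

*Proof.* Rescaling the coordinates of $Y$ leaves $\theta_i$ unchanged, so assume $\Sigma_0=I_p$. Fix $i$, put $m=n-1$, and omit the superscript $\setminus i$. Let $\mathcal E$ be the $m\times p$ matrix of errors, and let $\Pi$ be the orthogonal projection onto the column space of $\mathcal X$.

Given $\mathcal X$, the residual matrix $(I-\Pi)\mathcal E$ is independent of $\hat A$. Each diagonal entry $v_j$ of $\hat\Sigma_0$ has law $\chi^2_{m-q}/(m-q)$. Given $(\mathcal X,\hat A)$,
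$$
u:=\bar Y-\hat A\bar X=\frac{\mathcal E^T(I-\Pi)\mathbf 1}m\sim N\Big(0,\frac\gamma mI_p\Big),\qquad \gamma=1-\bar X^T(\mathcal X^T\mathcal X/m)^{-1}\bar X .
$$
Almost surely $\gamma>0$ and $\hat A$ has rank $q$. Let $Q$ project onto the orthogonal complement of the columns of $\hat A$. Then $m\|u\|_2^2/\gamma\sim\chi_p^2$ and $m\|Qu\|_2^2/\gamma\sim\chi^2_{p-q}$.

Completing the square and using the Woodbury identity gives
$$
\theta_i=\min_{x\in\mathbb R^q}\big\{x^T\hat\Sigma_x^{-1}x+(\bar Y-\hat Ax)^T\hat\Sigma_0^{-1}(\bar Y-\hat Ax)\big\}.
$$
For a lower bound, note that $Q(\bar Y-\hat Ax)=Qu$ for every $x$. For an upper bound, take $x=\bar X$. We obtain
$$
\frac{\|Qu\|_2^2}{\max_jv_j}\le\theta_i\le\bar X^T\hat\Sigma_x^{-1}\bar X+\frac{\|u\|_2^2}{\min_jv_j}. \tag{B4}
$$

For $0<t<1$, we have $P(|\chi_k^2/k-1|>t)\le2e^{-kt^2/8}$ (Wainwright 2019, Example 2.11). As $i$ varies, $n(p+2)$ chi-square variables appear above, each with at least $m-q$ degrees of freedom for large $n$. Since $\log(np)=o(n)$, a union bound shows that their ratios to their means tend to one uniformly, in probability.

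Deleting one observation changes the first two sample moments of the factors by $o_p(1)$ uniformly, because $\max_k\|X_k\|_2^2=o_p(n)$. Hence, uniformly in $i$ and in probability,
$$
\bar X^T\hat\Sigma_x^{-1}\bar X\to\theta_x,\qquad \gamma\to1-\mu_x^T(\Sigma_x+\mu_x\mu_x^T)^{-1}\mu_x=\frac1{1+\theta_x}.
$$
As $p/n\to\infty$, both bounds in (B4) equal $p\{n(1+\theta_x)\}^{-1}\{1+o_p(1)\}$, uniformly in $i$. $\square$
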